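# Can one hear the magnetization? An inverse problem for the Bogoliubov–de Gennes spectrum of spin-1 condensates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the positive Bogoliubov–de Gennes (BdG) eigenvalues of a spin-1 Bose–Einstein condensate, given as one unlabelled list, determine the condensate. The trap is harmonic and known, the dimension is 2 or 3, the couplings satisfy $0<|\beta_s|<\beta_n$, and the magnetization satisfies $|M|<1$. Firstly, we determine the generalized nullspace in the antiferromagnetic case, which confirms a conjecture of Li, Li, Xie and Zhang for $M\ne0$ and corrects it at $M=0$. Secondly, we derive trace formulas and show that, in every such trap, the spectrum determines the magnetic phase and $2\beta_n+\beta_s$. Finally, we classify the isospectral condensates when the trap is isotropic or has rationally independent frequencies: two condensates are isospectral exactly when their couplings agree and, if $\beta_s>0$, so do their values of $|M|$. In the remaining traps the classification holds apart from a resonance that, for given couplings, concerns at most countably many $M$.

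## 1. Introduction

In an optical trap the three Zeeman states of a spin-1 atom condense together, and the sign of the spin-exchange interaction decides the magnetic order [7, 8, 12]. The mean-field energy of $\Phi=(\phi_1,\phi_0,\phi_{-1})^\top$ is

$$\mathcal E(\Phi)=\int_{\mathbb R^d}\Big(\Phi^{\mathsf H}L\Phi+\frac{\beta_n}2\rho^2+\frac{\beta_s}2|\mathbf s(\Phi)|^2\Big)dx,\qquad L=-\frac12\nabla^2+V,\quad V=\frac12\sum_{\alpha=1}^d\gamma_\alpha^2x_\alpha^2 .$$

Here $\gamma_\alpha>0$, $\rho=|\Phi|^2$, $\mathbf S=(\mathbf S_x,\mathbf S_y,\mathbf S_z)$ are the spin-1 matrices, and $\mathbf s(\Phi)=\Phi^{\mathsf H}\mathbf S\Phi$. Put $\rho_z=|\phi_1|^2-|\phi_{-1}|^2$. A ground state minimizes $\mathcal E$ subject to $\int\rho=1$ and $\int\rho_z=M$. It solves

$$\big(L+\beta_n\rho+\beta_s\,\mathbf S\cdot\mathbf s(\Phi)\big)\Phi=\Lambda\Phi,\qquad \Lambda=\operatorname{diag}(\mu_1,\mu_0,\mu_{-1}),\quad \mu_j=\mu_0+jp. \tag{1.1}$$

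Throughout, the trap is fixed, and a *condensate* is a triple $(\beta_n,\beta_s,M)$ with

$$d\in\{2,3\},\qquad 0<|\beta_s|<\beta_n,\qquad |M|<1. \tag{1.2}$$

Its *phase* is ferromagnetic if $\beta_s<0$, polar if $\beta_s>0$ and $M=0$, and magnetized antiferromagnetic if $\beta_s>0$ and $M\ne0$.

Small oscillations about the ground state obey the BdG equations. Li, Li, Xie and Zhang [9] studied their structure and built a spectral solver for them. One of their motivations is that excitations can be used to tell phases apart. An eigenvalue list, however, superposes three spin branches without labels. We ask whether this list alone determines the phase, the couplings and the magnetization.

The direct problem has a long history. The branches of the uniform gas are explicit [7, 8, 12], and perturbative formulas exist in a one-dimensional trap [17]. Magnetic response functions have been proposed as signatures of the phases [16].

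Inverse results are known for scalar Schrödinger operators. The one-dimensional oscillator has an infinite-dimensional isospectral class [11]. The uniqueness theorems of [4, 6] use a whole semiclassical family of spectra. We know of no inverse spectral theorem for the BdG operator of a trapped condensate. Here only one spectrum is given, the operator is not self-adjoint, and its coefficients solve a nonlinear system.

We borrow three ideas from linear spectral theory: traces are singular at classical periods [5], eigenvalues cluster when the classical flow is periodic [6, 19], and rapidly decaying potentials produce exponentially small shifts [14]. We combine them with a monotonicity property of the antiferromagnetic ground state.

Under (1.2), this paper has four aims:

1. determine the antiferromagnetic nullspace left open in [9, Remark 2.2] (Theorem 2.1);
2. derive trace formulas, and the smallest eigenvalue shifts in a resonant isotropic trap (Theorems 3.1–3.3);
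3. show that in every harmonic trap the spectrum determines the phase, $\mu_0$, $|p|$ and $2\beta_n+\beta_s$ (Theorem 4.1);
4. classify the isospectral condensates, completely when the $\gamma_\alpha$ are all equal or rationally independent, and in any other trap unless $p$ is a nonzero integer combination of the $\gamma_\alpha$ (Theorem 4.2).

Section 2 collects the properties of the ground state and of the BdG equations. Section 3 contains the spectral asymptotics and Section 4 the inverse theorems. Section 5 concludes, and an appendix proves two estimates for oscillator eigenfunctions.

## 2. The BdG equations and their properties

### 2.1. The Bogoliubov–de Gennes equations

We use the same real ground states as [9].

**Lemma 2.1** ([2, Theorems 4.2 and 4.3]; see also [10]). *Assume (1.2).*

*(i) If $\beta_s<0$, there is a ground state $\Phi=\mathbf a\phi$ with $\mathbf a=\big(\frac{1+M}2,(\frac{1-M^2}2)^{1/2},\frac{1-M}2\big)^\top$ and $p=0$. Here $\phi>0$ is the normalized scalar ground state with coupling $\beta_n+\beta_s$.*

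*(ii) If $\beta_s>0$, there is a ground state $\Phi=(\phi_1,0,\phi_{-1})^\top$ with $\phi_{\pm1}>0$.*

By standard elliptic estimates these are Schwartz functions. The BdG equations [9, Section 2] are

$$\begin{bmatrix}\mathcal A&\mathcal B\\-\mathcal B&-\mathcal A\end{bmatrix}\begin{bmatrix}\mathbf u\\ \mathbf v\end{bmatrix}=\omega\begin{bmatrix}\mathbf u\\ \mathbf v\end{bmatrix},\qquad \mathcal A=\mathcal A_0+W,\quad \mathcal A_0=L\mathbf I_3-\Lambda, \tag{2.1}$$

with the real symmetric matrix functions

$$W=\beta_n(\rho\mathbf I_3+\Phi\Phi^\top)+\beta_s\Big(\mathbf S\cdot\mathbf s(\Phi)+\sum_{a=x,y,z}\mathbf S_a\Phi\Phi^\top\mathbf S_a^{\mathsf H}\Big),\qquad \mathcal B=\beta_n\Phi\Phi^\top+\beta_s\sum_{a=x,y,z}\mathbf S_a\Phi\Phi^\top\mathbf S_a^\top .$$

Since $\sum_a\mathbf S_a^2=2\mathbf I_3$, we have

$$\int\operatorname{tr}W\,dx=4\beta_n+2\beta_s. \tag{2.2}$$

Put $\mathbf u=\mathbf f+\mathbf g$, $\mathbf v=\mathbf f-\mathbf g$ and $\mathcal H_\pm=\mathcal A\pm\mathcal B$. Then (2.1) is the eigenvalue problem for $\mathcal H(\mathbf f,\mathbf g)=(\mathcal H_-\mathbf g,\mathcal H_+\mathbf f)$.

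The *spectrum* of a condensate is the list $\omega_1\le\omega_2\le\cdots$ of positive eigenvalues of (2.1), each repeated according to the dimension of its eigenspace. Two condensates are *isospectral* if their lists coincide. Primes on parameters and functions refer to the second condensate.

Exchanging the components $\pm1$ reverses $M$ and preserves the spectrum. We therefore take $M\ge0$ unless we write $|M|$.

### 2.2. Analytical properties

For $\beta_s>0$ define

$$h_j=L+\beta_n\rho+j\beta_s\rho_z-\mu_j\quad(j=0,\pm1),\qquad \theta=\frac{\beta_s}{\beta_n}\in(0,1),\qquad r_{\pm1}=\beta_n\phi_{\pm1}^2 .$$

Equation (1.1) reads $h_{\pm1}\phi_{\pm1}=0$. Because $\phi_{\pm1}>0$, the operator $h_{\pm1}$ is nonnegative and its nullspace is spanned by $\phi_{\pm1}$. The nonzero entries of $W$ are

$$W_{\pm1,\pm1}=2(1+\theta)r_{\pm1}+(1-\theta)r_{\mp1},\quad W_{00}=(1+\theta)(r_1+r_{-1}),\quad W_{\pm1,\mp1}=(1-\theta)\sqrt{r_1r_{-1}}. \tag{2.3}$$

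In particular, $\int W_{00}=\beta_n+\beta_s$ and $W\ge(\beta_n-\beta_s)\rho\,\mathbf I_3$.

**Lemma 2.2 (Uniqueness and monotonicity).**

*(i) For fixed couplings with $\beta_s>0$, the ground state in Lemma 2.1(ii) is unique, $p$ is strictly increasing in $M$, and $p=0$ at $M=0$.*

*(ii) Among condensates with $\beta_s>0$, the numbers $\mu_1,\mu_{-1},\theta$ determine $\beta_n,\beta_s,M$.*

*(iii) In the ferromagnetic phase $\mu_0$ determines $\beta_n+\beta_s$. In the polar phase it determines $\beta_n$.*

*(iv) If two condensates have the same chemical potentials, $p>0$ and $\theta<\theta'$, then pointwise*

$$r_{-1}\le r_{-1}'\le r_1'\le r_1 .$$

*Proof.* For real pairs $\psi=(\psi_1,\psi_{-1})$ in the form domain of $L$, let

$$G_\theta(\psi)=\sum_{j=\pm1}\langle(L-\mu_j)\psi_j,\psi_j\rangle+\frac12\int(\psi_1^2+\psi_{-1}^2)^2+\frac\theta2\int(\psi_1^2-\psi_{-1}^2)^2 .$$

Put $\varphi=(\sqrt{r_1},\sqrt{r_{-1}})$ and $\delta_j=\psi_j^2-r_j$. Expanding the squares gives

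$$G_\theta(\psi)-G_\theta(\varphi)=\sum_{j=\pm1}\langle h_j\psi_j,\psi_j\rangle+\frac12\|\delta_1+\delta_{-1}\|^2+\frac\theta2\|\delta_1-\delta_{-1}\|^2. \tag{2.4}$$

So $\varphi$ is the unique nonnegative minimizer of $G_\theta$.

(i) On a normalized two-component state $\Psi$ of magnetization $M'$ we have $\beta_n^{-1}G_\theta(\sqrt{\beta_n}\Psi)=\mathcal E(\Psi)-\mu_0-pM'$. This gives uniqueness. For ground states with $M'\ne M$ it also gives $\mathcal E(\Phi')-\mathcal E(\Phi)>p(M'-M)$. Adding the same inequality with the roles exchanged yields $(p'-p)(M'-M)>0$. At $M=0$, uniqueness forces $\phi_1=\phi_{-1}$, so $p=0$.

(ii) The functional $G_\theta$ depends only on the three given numbers. They therefore determine $r_{\pm1}$, and with it $\beta_n=\int(r_1+r_{-1})$, $\beta_s=\theta\beta_n$ and $M$.

(iii) Let $b=\beta_n+\beta_s$ in the ferromagnetic phase and $b=\beta_n$ in the polar phase. Then $\psi=\sqrt{b\rho}$ is a positive solution of $(L+\psi^2-\mu_0)\psi=0$. The one-component version of (2.4) shows that $\mu_0$ determines $\psi$, and $b=\|\psi\|^2$.

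(iv) Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Replacing $\varphi$ by $(\varphi_1\vee\varphi_{-1},\varphi_1\wedge\varphi_{-1})$ changes $G_\theta$ by $-2p\int(r_{-1}-r_1)_+$. Hence $r_1\ge r_{-1}$, and likewise $r_1'\ge r_{-1}'$. Now set

$$\psi=(\varphi_1\vee\varphi_1',\ \varphi_{-1}\wedge\varphi_{-1}'),\qquad \psi'=(\varphi_1\wedge\varphi_1',\ \varphi_{-1}\vee\varphi_{-1}').$$

The only term of $G_{\theta'}$ that couples the components is $(1-\theta')\int\psi_1^2\psi_{-1}^2$, and $\theta'<1$. The rearrangement inequality therefore gives

$$G_{\theta'}(\psi)+G_{\theta'}(\psi')\le G_{\theta'}(\varphi)+G_{\theta'}(\varphi').$$

Since $\varphi'$ minimizes $G_{\theta'}$, we get $G_{\theta'}(\psi)\le G_{\theta'}(\varphi)$. Moreover $\psi_1^2-\psi_{-1}^2\ge r_1-r_{-1}\ge0$, so lowering $\theta'$ to $\theta$ preserves this inequality. Thus $\psi=\varphi$, which is the claim. ∎

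**Lemma 2.3 (Tails).** *Let $p>0$ and $\chi=\exp(-\frac12\sum_\alpha\gamma_\alpha x_\alpha^2)$. Then $\phi_{\pm1}\le C_u\chi^u$ for every $0<u<1$. Moreover, $\phi_1\ge c\chi$ with $c>0$, and $\phi_{-1}/\phi_1\to0$ as $|x|\to\infty$.*

*Proof.* Let $\nu\le\mu_1$. Outside a large ball $V-\nu\ge1$. By the maximum principle, a decaying subsolution of $L-\nu$ is bounded there by a multiple of any positive supersolution. We use this three times, with $E_0=\frac12\sum\gamma_\alpha$.

Since $\beta_n\rho\pm\beta_s\rho_z>0$, the function $\phi_j$ is a subsolution of $L-\mu_j$, and $\mu_j>E_0$. Also $L\chi^u=((1-u^2)V+uE_0)\chi^u$. This gives the upper bound.

Next fix $\nu\in(\mu_{-1},\mu_1)$. Far out, $\phi_1$ is a supersolution of $L-\nu$. The function $|x|^\epsilon\chi$ is a subsolution if $0<\epsilon\max_\alpha\gamma_\alpha\le\nu-E_0$. Hence $\phi_1\ge c|x|^\epsilon\chi$ far out.

Finally, choose $\lambda\in(0,1)$ with $\lambda\nu+(1-\lambda)E_0=\mu_{-1}$. The function $w=\phi_1^\lambda\chi^{1-\lambda}$ satisfies

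$$\frac{\nabla^2w}{w}\le\lambda\frac{\nabla^2\phi_1}{\phi_1}+(1-\lambda)\frac{\nabla^2\chi}{\chi}.$$

So $w$ is a supersolution of $L-\mu_{-1}$ far out, and there $\phi_{-1}\le Cw\le C|x|^{-\epsilon(1-\lambda)}\phi_1$. ∎

### 2.3. Generalized nullspace

The integer $n_0=\dim\operatorname{null}(\mathcal H_-)$ will appear in the trace formula.

**Case I: Ferromagnetic system ($\beta_s<0$).** A real spin rotation $e^{-\mathrm i\vartheta\mathbf S_y}$ maps $(1,0,0)^\top$ to $\mathbf a$. After conjugating by it, as in [9, Theorem 2.4], we have

$$\mathcal H_-=\operatorname{diag}(h,\ h,\ h+2|\beta_s|\rho),\qquad \mathcal H_+=\operatorname{diag}\big(h+2(\beta_n+\beta_s)\rho,\ h,\ h+2|\beta_s|\rho\big), \tag{2.5}$$

where $h=L+(\beta_n+\beta_s)\rho-\mu_0\ge0$ has nullspace spanned by $\phi$. Thus $n_0=2$, and the spectrum does not depend on $M$. The generalized nullspace has dimension 4 by [9, Theorem 2.5].

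**Case II: Antiferromagnetic system ($\beta_s>0$).**

**Theorem 2.1 (Nullspace for the antiferromagnetic system).** *The operator $\mathcal H_+$ is positive definite and $\mathcal H_-\ge0$. We have $n_0=2$ if $M\ne0$ and $n_0=3$ if $M=0$. The generalized nullspace of $\mathcal H$ is $\operatorname{null}(\mathcal H^2)$ and has dimension $2n_0$.*

*Proof.* Direct computation gives

$$\mathcal H_-=\operatorname{diag}\big(h_1,\ h_0+\beta_s(\phi_1-\phi_{-1})^2,\ h_{-1}\big),$$

$$\langle\mathcal H_+\mathbf f,\mathbf f\rangle=\sum_j\langle h_jf_j,f_j\rangle+2\beta_n\|\phi_1f_1+\phi_{-1}f_{-1}\|^2+2\beta_s\|\phi_1f_1-\phi_{-1}f_{-1}\|^2+\beta_s\|(\phi_1+\phi_{-1})f_0\|^2 .$$

Observe that $h_0=\frac12(h_1+h_{-1})\ge0$. Hence $\mathcal H_\pm\ge0$, and the form of $\mathcal H_+$ vanishes only at $\mathbf f=0$. Since its resolvent is compact, $\mathcal H_+$ is positive definite.

A null vector of the middle entry of $\mathcal H_-$ must be a multiple of $\phi_1$ that vanishes wherever $\phi_1\ne\phi_{-1}$. A nonzero one exists exactly when $\phi_1\equiv\phi_{-1}$, that is, when $M=0$. This gives $n_0$.

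Let $N=\operatorname{null}(\mathcal H_-)$. Then $\operatorname{null}(\mathcal H)=\{0\}\times N$ and $\operatorname{null}(\mathcal H^2)=\mathcal H_+^{-1}N\times N$. A longer Jordan chain would require $\mathcal H_-\mathbf g=\mathcal H_+^{-1}\mathbf k$ with $0\ne\mathbf k\in N$. Pairing with $\mathbf k$ rules this out. ∎

So the conjecture in [9, Remark 2.2] holds under (1.2) when $M\ne0$. At $M=0$ it omits one of the familiar Goldstone modes of the polar state [7, 12].

**Remark 2.1.** For $\beta_s,M>0$, the number $p$ is itself an eigenvalue, with $\mathbf u=(0,\phi_1,0)^\top$ and $\mathbf v=(0,-\phi_{-1},0)^\top$. This follows from $h_0\phi_{\pm1}=\pm(p-\beta_s\rho_z)\phi_{\pm1}$. It is the Larmor precession mode [18]. An unlabelled list does not say which entry it is.

## 3. Spectral asymptotics

For $z=t+\mathrm iT$ with $0<t\le\frac12$, define

$$\Theta(z)=\sum_ke^{-z\omega_k},\qquad \eta(t)=\begin{cases}\log(1/t),&d=2,\\ t^{-1/2},&d=3.\end{cases}$$

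### 3.1. Comparison with a Schrödinger operator

**Theorem 3.1 (Comparison).** *There is a constant $C$, independent of $t$ and $T$, such that*

$$\big|\Theta(z)+n_0-\operatorname{Tr}e^{-z\mathcal A}\big|\le C|z|\,\eta(t).$$

*Proof.* Let $(\tilde\omega_k)$ consist of $n_0$ zeros followed by the spectrum. Equation (2.1) says that $(\mathbf u,\mathbf v)$ is a null vector of the self-adjoint operator

$$\mathcal T(\omega)=\begin{bmatrix}\mathcal A-\omega&\mathcal B\\ \mathcal B&\mathcal A+\omega\end{bmatrix}. \tag{3.1}$$

We claim that for $\omega>0$ this operator has exactly $\#\{k:\tilde\omega_k<\omega\}$ negative eigenvalues. Its quadratic form is twice

$$\langle\mathcal H_+\mathbf f,\mathbf f\rangle+\langle\mathcal H_-\mathbf g,\mathbf g\rangle-2\omega\operatorname{Re}\langle\mathbf f,\mathbf g\rangle .$$

If $\mathcal H_+$ is positive definite, completing the square shows that the negative index equals that of $\mathcal H_--\omega^2\mathcal H_+^{-1}$. By min–max, this counts the eigenvalues $\lambda<\omega^2$ of $\mathcal H_-\mathbf g=\lambda\mathcal H_+^{-1}\mathbf g$, and these eigenvalues are the $\tilde\omega_k^2$ (compare [1]). The only block not covered is the middle one in (2.5). There $\mathcal B=0$ and $\mathcal A=h$, so the claim is immediate.

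Since $\mathcal A=\frac12(\mathcal H_++\mathcal H_-)\ge0$, we may instead eliminate $\mathbf v$. The index then equals that of $\mathcal A-\mathcal B(\mathcal A+\omega)^{-1}\mathcal B-\omega$, and

$$0\le\mathcal B(\mathcal A+\omega)^{-1}\mathcal B\le\mathcal B^2/\omega .$$

Let $a_k(\sigma)$ be the ordered eigenvalues of $\mathcal A-\sigma\mathcal B^2$, and $a_k=a_k(0)$. Comparing indices gives

$$\tilde\omega_k\le a_k,\qquad\text{and}\qquad a_k(1/\tilde\omega_k)\le\tilde\omega_k\quad\text{if }\tilde\omega_k>0. \tag{3.2}$$

(For matrices the first inequality is known [3, 15].)

Fix $E\ge1$ such that $[E,2E)$ meets the spectrum, and let $m=\#\{k:\tilde\omega_k<2E\}$. Let $P$ project onto the first $m$ eigenvectors of $\mathcal A-\mathcal B^2/E$. By (3.2) and Ky Fan's principle,

$$\sum_{E\le\tilde\omega_k<2E}(a_k-\tilde\omega_k)\le\sum_{k\le m}\big(a_k-a_k(1/E)\big)\le E^{-1}\operatorname{Tr}(\mathcal B^2P).$$

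By (3.2) again, these $m$ eigenvalues are at most $2E+\|\mathcal B\|^2$. Hence $P\le C\exp(-(\mathcal A-\mathcal B^2/E)/E)$. The diagonal of this heat kernel is $O(E^{d/2})$, because $\mathcal A-\mathcal B^2/E$ differs from $L$ by a uniformly bounded matrix potential. The sum is therefore $O(E^{d/2-1})$.

Finally, $|e^{-z\tilde\omega_k}-e^{-za_k}|\le|z|(a_k-\tilde\omega_k)e^{-t\tilde\omega_k}$. Summing over $E=1,2,4,\dots$, and adding the finitely many terms with $\tilde\omega_k<1$, proves the theorem. ∎

### 3.2. Trace formulas

Define

$$Z(z)=\prod_\alpha\frac1{2\sinh(\gamma_\alpha z/2)},\qquad K(z)=\prod_\alpha\Big(\frac{\gamma_\alpha}{2\pi\sinh\gamma_\alpha z}\Big)^{1/2},\qquad S(z)=e^{z\mu_0}(1+2\cosh pz).$$

Then $\operatorname{Tr}e^{-z\mathcal A_0}=Z(z)S(z)$. By Mehler's formula,

$$e^{-zL}(x,x)=K(z)\exp\Big(-\sum_\alpha\gamma_\alpha\tanh(\gamma_\alpha z/2)\,x_\alpha^2\Big). \tag{3.3}$$

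**Theorem 3.2 (Trace formulas).** *(i) As $t\downarrow0$,*

$$\Theta(t)=Z(t)S(t)-\frac{(4\beta_n+2\beta_s)\,t}{(2\pi t)^{d/2}}-n_0+o(1). \tag{3.4}$$

*(ii) Fix $T>0$. Suppose that $I=\{\alpha:\gamma_\alpha T\in2\pi\mathbb Z\}$ has $q\ge1$ elements, and that $\sin\gamma_\alpha T\ne0$ for $\alpha\notin I$. As $t\downarrow0$,*

$$\operatorname{Tr}e^{-z\mathcal A}=Z(z)S(z)-zK(z)\big(F(T)+o(1)\big), \tag{3.5}$$

*where*

$$F(T)=\sum_je^{\mathrm iT\mu_j}\int W_{jj}(x)\exp\Big(-\mathrm i\sum_\alpha\gamma_\alpha\tan(\gamma_\alpha T/2)\,x_\alpha^2\Big)dx,$$

$$|K(z)|\sim(2\pi t)^{-q/2}\prod_{\alpha\notin I}\Big(\frac{\gamma_\alpha}{2\pi|\sin\gamma_\alpha T|}\Big)^{1/2}. \tag{3.6}$$

*Proof.* Formula (3.6) is immediate from the definition of $K$. We treat (i) and (ii) together, taking $T=0$ and $q=d$ in (i).

By Hölder's inequality for Schatten norms, the Dyson series

$$e^{-z\mathcal A}=\sum_{m\ge0}(-z)^m\int_{0<u_1<\dots<u_m<1}e^{-zu_1\mathcal A_0}We^{-z(u_2-u_1)\mathcal A_0}\cdots We^{-z(1-u_m)\mathcal A_0}\,du$$

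converges in trace norm. The term $m=0$ has trace $ZS$. The term $m=1$ has trace

$$-z\sum_je^{z\mu_j}\int W_{jj}(x)\,e^{-zL}(x,x)\,dx .$$

In case (ii), this equals $-zK(z)(F(T)+o(1))$ by (3.3) and dominated convergence. In case (i), it equals $-t(2\pi t)^{-d/2}(4\beta_n+2\beta_s+O(t))$ by (2.2).

For $m\ge2$, write the entries of $W$ as Fourier integrals; $\widehat W$ is a Schwartz function. We use the thermal Wick formula

$$\operatorname{Tr}\big[e^{-zu_1L}e^{\mathrm i\xi_1\cdot x}e^{-z(u_2-u_1)L}\cdots e^{\mathrm i\xi_m\cdot x}e^{-z(1-u_m)L}\big]=Z(z)\exp\Big(-\frac12\sum_\alpha\sum_{n\in\mathbb Z}c_{\alpha n}\Big|\sum_{l=1}^m\xi_{l\alpha}e^{2\pi\mathrm inu_l}\Big|^2\Big), \tag{3.7}$$

where

$$c_{\alpha n}=\frac1{2\gamma_\alpha}\Big(\frac1{\gamma_\alpha z-2\pi\mathrm in}+\frac1{\gamma_\alpha z+2\pi\mathrm in}\Big).$$

For real $z$, the left side of (3.7) divided by $Z(z)$ is a characteristic function of the periodic Ornstein–Uhlenbeck process. The covariance of its $\alpha$-th coordinate is

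$$\frac{\cosh\gamma_\alpha z(\frac12-|u|)}{2\gamma_\alpha\sinh(\gamma_\alpha z/2)}=\sum_nc_{\alpha n}e^{2\pi\mathrm inu},\qquad |u|\le1 .$$

This gives (3.7) for real $z$, and both sides are analytic for $t>0$.

Every $c_{\alpha n}$ has positive real part. For $\alpha\in I$ and $n_\alpha=\gamma_\alpha T/2\pi$, we have $\operatorname{Re}c_{\alpha n_\alpha}\ge1/(2\gamma_\alpha^2t)$. Keep only these terms and put $\vartheta_{l\alpha}=2\pi n_\alpha(u_l-u_1)$. The modulus of (3.7) is then at most

$$C_T\,t^{-q}\prod_{\alpha\in I}\exp\Big(-\frac1{4\gamma_\alpha^2t}\Big[\Big(\xi_{1\alpha}+\sum_{l\ge2}\xi_{l\alpha}\cos\vartheta_{l\alpha}\Big)^2+\Big(\sum_{l\ge2}\xi_{l\alpha}\sin\vartheta_{l\alpha}\Big)^2\Big]\Big).$$

Integration in $\xi_1$ against $|\widehat W(\xi_1)|$ uses the first square and gains a factor $t^{q/2}$. The factors coming from $\Lambda$ are bounded. So the trace of the $m$-th term is at most $C_T\,t^{-q/2}(C|z|)^m/m!$ in modulus.

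In case (i), the terms $m\ge2$ thus sum to $O(t^{2-d/2})$, and Theorem 3.1 gives (3.4).

In case (ii) we have $n_\alpha\ne0$, so the second square is positive for almost every $(u,\xi_2,\dots,\xi_m)$. By dominated convergence, the terms $m\ge2$ sum to $o(t^{-q/2})$. Together with (3.6), this proves (3.5). ∎

### 3.3. The smallest shifts in an isotropic trap

In this subsection all $\gamma_\alpha$ equal 1, $\beta_s>0$, and $p$ is a positive integer. The eigenvalues of $\mathcal A_0$ lie in the single progression $e_n=n+\frac d2-\mu_0$. Put

$$s=\mu_1-\frac d2>0,\qquad \varrho(x)=(1+|x|^2)^se^{-|x|^2},\qquad b_n=2^{-n-d/2}\Big(\frac n2\Big)^s,\qquad \kappa=\frac{1-\theta}{1+\theta}.$$

The ground state is radial by uniqueness. As a function of the radius $R$, $y=R^{(d-1)/2}\phi_1$ is a decaying solution of $d^2y/dR^2=(R^2-2\mu_1+O(R^{-2}))y$. The Liouville–Green approximation [13, Chapter 6] gives $y\sim CR^{\mu_1-1/2}e^{-R^2/2}$ with $C>0$. Hence the limit

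$$\tau=\lim_{|x|\to\infty}(1+\theta)\,r_1(x)/\varrho(x)$$

exists and is positive. Let $Y_n$ be the dimension of the space of spherical harmonics of degree $n$.

**Theorem 3.3 (Smallest shifts).** *Under the assumptions of this subsection, for every continuous compactly supported $f$,*

$$\lim_{n\to\infty}\frac1{Y_n}\sum_kf\Big(\frac{\omega_k-e_n}{b_n}\Big)=f(2^{1-p}\tau)+f(\tau)+f(2^p\kappa\tau).$$

These shifts are exponentially small, so we need first-order perturbation theory with a small *relative* error. Let $\Pi_n$ be the eigenprojection of $L$ at $n+\frac d2$. The eigenprojection of $\mathcal A_0$ at $e_n$ is $P_n=\operatorname{diag}(\Pi_{n+p},\Pi_n,\Pi_{n-p})$.

**Lemma 3.1.** *Let $\lambda_{n,i}$ be the eigenvalues of $P_nWP_n$ on the range of $P_n$. For large $n$, the eigenvalues of (2.1) in $[e_n-\frac12,e_n+\frac12]$, counted with multiplicity, are*

$$e_n+\lambda_{n,i}\big(1+O(n^{-1/2}\log n)\big),$$

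*with an error that is uniform in $i$.*

*Proof.* Write (3.1) as $\mathcal T=\mathcal T_0+\sqrt\rho\,\mathsf w\sqrt\rho$. Here $\mathcal T_0=\operatorname{diag}(\mathcal A_0-\omega,\mathcal A_0+\omega)$, and $\mathsf w$ is a bounded symmetric matrix function. Let $P=\operatorname{diag}(P_n,0)$. Let $\mathcal R$ be the inverse of $\mathcal T_0$ on the range of $1-P$, extended by zero.

For $|\omega-e_n|\le\frac12$, both $\mathcal R$ and $\partial_\omega\mathcal R$ are uniformly bounded. By Lemma A.1,

$$\|\sqrt\rho\,\mathcal R\sqrt\rho\|\le C\sum_{m\ne n}\frac{(1+|m|)^{-1/2}}{|m-n|}+\frac Cn=O(n^{-1/2}\log n).$$

So $\mathsf t(\omega)=(1+\mathsf w\sqrt\rho\,\mathcal R\sqrt\rho)^{-1}\mathsf w$ exists and is self-adjoint. It equals $\mathsf w+O(n^{-1/2}\log n)$, and its $\omega$-derivative is uniformly bounded.

Solving for $(1-P)X$ in $\mathcal T(\omega)X=0$ identifies the nullspace of $\mathcal T(\omega)$ with that of $Q(\omega)-(\omega-e_n)$ on the range of $P$, where

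$$Q(\omega)=P\sqrt\rho\,\mathsf t(\omega)\sqrt\rho\,P .$$

Since $W\ge(\beta_n-\beta_s)\rho$, we have

$$\pm\big(Q(\omega)-P_nWP_n\big)\le Cn^{-1/2}(\log n)\,P_nWP_n .$$

By min–max, the ordered eigenvalues of $Q(\omega)$ are $Q_i(\omega)=\lambda_{n,i}(1+O(n^{-1/2}\log n))$.

By Lemma A.1, both $Q$ and $\partial_\omega Q$ are $O(n^{-1/2})$. Each equation $\omega=e_n+Q_i(\omega)$ therefore has exactly one solution in the interval. These solutions give all the eigenvalues there, with their multiplicities. ∎

**The proof of Theorem 3.3.** The range of $\Pi_m$ has the usual orthonormal basis indexed by a radial quantum number $k$ and a spherical harmonic of degree $\ell=m-2k$. Any radial multiplier compresses to a diagonal matrix in this basis. Let $a(\ell,k)$ be the diagonal entries for the multiplier $\varrho$. Split the range of $P_n$ as $X_0\oplus X_1$, according to whether $k=0$ or $k\ge1$.

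By (2.3) and Lemma 2.3,

$$W=\varrho\,\big(\tau D+U(x)\big),\qquad D=\operatorname{diag}(2,1,\kappa),$$

where $U$ is radial and bounded and tends to zero at infinity. Also $W\ge c\varrho\,\mathbf I_3$ with $c>0$.

Lemma A.2(i) gives $\|\sqrt\varrho\,Uf_0\|=o(1)\|\sqrt\varrho f_0\|$, uniformly for $f_0\in X_0$. The multiplier $\varrho D$ does not couple $X_0$ to $X_1$. By the Cauchy–Schwarz inequality, uniformly for $f_0\in X_0$ and $f_1\in X_1$,

$$\langle W(f_0+f_1),f_0+f_1\rangle=(1+o(1))\big(\tau\langle\varrho Df_0,f_0\rangle+\langle Wf_1,f_1\rangle\big).$$

By min–max, the $\lambda_{n,i}$ agree up to factors $1+o(1)$ with the eigenvalues of the two forms on the right.

On $X_0$, Lemma A.2(i) shows that these eigenvalues are $(1+o(1))\,\tau D_{jj}2^{-jp}b_n$ for $j=1,0,-1$, with multiplicities $Y_{n+jp}\sim Y_n$. On $X_1$, their quotients by $b_n$ tend to infinity uniformly, by Lemma A.2(ii). Lemma 3.1 completes the proof. ∎

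## 4. Inverse spectral results

### 4.1. Invariants in every harmonic trap

**Theorem 4.1 (Spectral invariants).** *Let two condensates in the same harmonic trap satisfy (1.2) and be isospectral. Then they are in the same phase and have the same values of $\mu_0$, $|p|$ and $2\beta_n+\beta_s$.*

We prepare the proof by subtracting the two formulas (3.4). Note that $Z(t)\sim t^{-d}/\prod_\alpha\gamma_\alpha$. The order $t^{1-d}$ gives $\mu_0=\mu_0'$, and then

$$S(t)-S'(t)=(p^2-p'^2)\,t^2+O(t^3).$$

If $d=3$, the order $t^{-1}$ gives $p=p'$, so $S\equiv S'$. The orders $t^{-1/2}$ and $t^0$ then complete the list

$$p=p',\qquad 2\beta_n+\beta_s=2\beta_n'+\beta_s',\qquad n_0=n_0'. \tag{4.1}$$

If $d=2$, these three orders coincide. We learn only that the two condensates share the value of

$$\frac{p^2}{\gamma_1\gamma_2}-\frac{2\beta_n+\beta_s}\pi-n_0. \tag{4.2}$$

Further information comes from long periods.

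**Lemma 4.1.** *Let two condensates be isospectral. Choose an axis, and let $T_0$ be the least common period of all axes whose frequencies are rational multiples of its frequency. Let $T_m\to\infty$ be integer multiples of $T_0$ such that $e^{\mathrm i\gamma_\alpha T_m}\to1$ for all $\alpha$ with at most one exception. Then $F(T_m)-F'(T_m)\to0$.*

*Proof.* Every positive multiple $T$ of $T_0$ satisfies the hypothesis of Theorem 3.2(ii), with the same $I$ and $q$. Theorems 3.1 and 3.2 give

$$\Big|\frac{Z(z)(S(z)-S'(z))}{zK(z)}-\big(F(T)-F'(T)\big)\Big|\le\frac{C\eta(t)}{|K(z)|}+o(1)\qquad(t\downarrow0), \tag{4.3}$$

with $C$ independent of $T$. By (3.6), the right side tends to zero as $t\downarrow0$ unless $(d,q)=(3,1)$. In that case its limit is at most $C\prod_{\alpha\notin I}|\sin\gamma_\alpha T|^{1/2}$. This product has two factors, so it tends to zero along $T_m$.

It remains to estimate the quotient on the left of (4.3).

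- If $d=3$, it vanishes because $S\equiv S'$.
- If $d=2$ and $q=1$, then (4.3) shows that the meromorphic function $Z(S-S')$ is $O(t^{-1/2})$. So it has no pole at $\mathrm iT$, and the quotient tends to zero with $t$.
- If $d=q=2$, then $|Z|\sim t^{-2}/(\gamma_1\gamma_2)$ and $|K|\sim(2\pi t)^{-1}$. Hence (4.3) forces $S(\mathrm iT)=S'(\mathrm iT)$. It follows that $|S(z)-S'(z)|\le Ct$ uniformly in $T$, so the upper limit of the modulus of the quotient is at most $C/T$.

Letting first $t\downarrow0$ and then $m\to\infty$ proves the lemma. ∎

**The proof of Theorem 4.1.** Let $d=2$. By Dirichlet's approximation theorem, we can choose $T_m$ so that all of $e^{\mathrm i\gamma_\alpha T_m}$, $e^{\mathrm i\mu_jT_m}$ and $e^{\mathrm i\mu_j'T_m}$ tend to 1. Lemma 4.1 and (2.2) then give $2\beta_n+\beta_s=2\beta_n'+\beta_s'$.

By (4.2), the condensates share the value of $p^2/(\gamma_1\gamma_2)-n_0$. By Section 2, the three phases have the following data.

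| Phase | $p$ | $n_0$ |
|---|---|---|
| polar | $0$ | $3$ |
| ferromagnetic | $0$ | $2$ |
| magnetized antiferromagnetic | $>0$ | $2$ |

The shared value is respectively $-3$, $-2$, or greater than $-2$. So it determines both $p$ and $n_0$.

Thus (4.1) holds in both dimensions, and the table shows that the phases agree. ∎

**Remark 4.1.** For $0<b<g$, consider the ferromagnetic condensate $(g+b,-b,M)$ and the polar condensate $(g,b,0)$. They have the same density, the same chemical potentials and the same value of $2\beta_n+\beta_s$. In (3.4) they differ only through $n_0$. Our proof separates them because the positive eigenvalues determine the dimension of the generalized nullspace.

### 4.2. Classification of isospectral condensates

**Theorem 4.2 (Classification).** *Let two condensates in the same harmonic trap satisfy (1.2). Assume at least one of the following:*

*(a) $p=0$, or $p\notin\gamma_1\mathbb Z+\dots+\gamma_d\mathbb Z$;*

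*(b) $\gamma_1,\dots,\gamma_d$ are linearly independent over $\mathbb Q$;*

*(c) $\gamma_1=\dots=\gamma_d$;*

*(d) $\beta_n=\beta_n'$.*

*Then the condensates are isospectral if and only if*

$$\beta_n=\beta_n',\qquad \beta_s=\beta_s',\qquad\text{and either}\quad\beta_s<0\quad\text{or}\quad|M|=|M'|.$$

*Proof.* Sufficiency follows from (2.5), Lemma 2.2(i) and the symmetry $M\mapsto-M$.

Conversely, let the condensates be isospectral, with $M,M'\ge0$, so that Theorem 4.1 applies. If $p=0$, Lemma 2.2(iii) and the common value of $2\beta_n+\beta_s$ determine both couplings, and we are done.

Assume therefore that $p>0$. By Lemma 2.2(ii), it suffices to show that $\theta=\theta'$. In case (d) this follows at once from (4.1). For the other cases put $D_j=W_{jj}-W_{jj}'$.

**Case (a).** Choose any axis in Lemma 4.1. The number $2\pi/T_0$ belongs to $\sum_\alpha\gamma_\alpha\mathbb Z$. Hence $pT_0$ is not congruent modulo $2\pi$ to an integer combination of the $\gamma_\alpha T_0$.

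By Kronecker's theorem, there are multiples $T_m\to\infty$ of $T_0$ such that $e^{\mathrm i\gamma_\alpha T_m}\to1$ for all $\alpha$ and $e^{\mathrm ipT_m}\to\zeta\ne1$. Lemma 4.1 gives

$$\zeta\int D_1+\int D_0+\bar\zeta\int D_{-1}=0 .$$

By (2.2) and (4.1), we also have $\sum_j\int D_j=0$. Taking real parts yields $(1-\operatorname{Re}\zeta)\int D_0=0$. Thus $\beta_n+\beta_s=\beta_n'+\beta_s'$, and with (4.1) both couplings agree.

In the remaining two cases we may assume $p\in\sum_\alpha\gamma_\alpha\mathbb Z$. We suppose that $\theta<\theta'$ and derive a contradiction.

**Case (b).** Write $p=\sum_\alpha k_\alpha\gamma_\alpha$ with integers $k_\alpha$. Since $p>0$, we can fix an $\alpha$ with $k_\alpha\ge1$. Choose a different axis in Lemma 4.1.

Let $\vartheta\in(-\pi,\pi)$. By Kronecker's theorem, we can arrange that $e^{\mathrm i\gamma_\alpha T_m}\to e^{\mathrm i\vartheta}$, while the phases of all other axes tend to 1. Lemma 4.1 gives

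$$\sum_je^{\mathrm ijk_\alpha\vartheta}\int D_j(x)\,e^{-\mathrm i\gamma_\alpha\tan(\vartheta/2)x_\alpha^2}dx=0 .$$

With $u=-\mathrm i\tan(\vartheta/2)$, this reads

$$\sum_j\Big(\frac{1-u}{1+u}\Big)^{jk_\alpha}\int D_j(x)\,e^{u\gamma_\alpha x_\alpha^2}dx=0. \tag{4.4}$$

By Lemma 2.3, the left side is analytic for $|\operatorname{Re}u|<1$. So (4.4) also holds for real $u\in(0,1)$.

As $u\uparrow1$, the coefficient with $j=-1$ tends to infinity, while the other two stay bounded. Lemma 2.2(iv) gives $|D_j|\le Cr_1$. Therefore

$$\int D_{-1}\,e^{u\gamma_\alpha x_\alpha^2}dx=o\Big(\int r_1\,e^{u\gamma_\alpha x_\alpha^2}dx\Big)\qquad(u\uparrow1). \tag{4.5}$$

On the other hand, (2.3) and Lemma 2.2(iv) give

$$D_{-1}\ge(\theta'-\theta)\,r_1-4r_{-1}' .$$

By Lemma 2.3, $r_{-1}'=o(r_1')$ at infinity, and $r_1'\le r_1$. So $D_{-1}\ge\frac12(\theta'-\theta)r_1$ outside a ball. That ball contributes a bounded amount to each integral in (4.5), whereas the integral on the right tends to infinity because $r_1\ge c\chi^2$. This contradicts (4.5).

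**Case (c).** After a common rescaling of $x$, all $\gamma_\alpha$ equal 1 and $p$ is a positive integer. The two condensates have the same $e_n$ and $b_n$. Theorem 3.3 gives the equality of multisets

$$\{2^{1-p}\tau,\ \tau,\ 2^p\kappa\tau\}=\{2^{1-p}\tau',\ \tau',\ 2^p\kappa'\tau'\}.$$

Multiplying the entries gives $\kappa\tau^3=\kappa'\tau'^3$. Since $\kappa>\kappa'$, we have $\tau<\tau'$. Lemma 2.2(iv) gives $\tau/(1+\theta)\ge\tau'/(1+\theta')$. Hence

$$\tfrac12<\tau/\tau'<1 .$$

But at least one of the first two entries on the left must equal one of the first two entries on the right. So $\tau/\tau'$ is an integer power of 2, a contradiction. ∎

**Remark 4.2.** Condition (b) holds for almost every trap. In any trap, and for fixed couplings, Lemma 2.2(i) shows that (a) fails for at most countably many $M$. Both pairs of couplings used in [9] satisfy (1.2). The two- and three-dimensional isotropic traps there fall under (c), and the anisotropic ones fall under (a) unless $p$ is a nonzero integer.

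## 5. Conclusion

For harmonically trapped spin-1 condensates in two and three dimensions with $0<|\beta_s|<\beta_n$ and $|M|<1$, the unlabelled BdG spectrum determines the magnetic phase. In the ferromagnetic phase it determines both couplings and carries no information about $M$. For $\beta_s>0$ it determines both couplings and $|M|$, under any one of the conditions of Theorem 4.2.

One case within (1.2) remains open. It is that of a magnetized antiferromagnetic condensate with both couplings unknown, in an anisotropic trap with rationally dependent frequencies, when $p\in\sum_\alpha\gamma_\alpha\mathbb Z$. We have not treated $d=1$ or $|\beta_s|\ge\beta_n$. The proofs use the whole spectrum and give no stability estimate for finitely many measured frequencies.

## Appendix A. Supplement to the spectral asymptotics

We keep the notation of Section 3.3. The first estimate is well known, and we include a short proof.

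**Lemma A.1.** $\|\sqrt\rho\,\Pi_n\|^2\le C(1+n)^{-1/2}$.

*Proof.* Let $y_m$ be the normalized Hermite function of one variable, and $\lambda=2m+1$. The function $J=(\partial_xy_m)^2+(\lambda-x^2)y_m^2$ satisfies $\partial_xJ=-2xy_m^2$. Hence $J\le\int|x|y_m^2\le\sqrt{\lambda/2}$. It follows that $y_m^2\le\sqrt{2/\lambda}$ for $x^2\le\lambda/2$, and so

$$\int\frac{y_m^2}{1+x^2}\,dx\le C\lambda^{-1/2}. \tag{A.1}$$

Split the Hermite multi-indices of length $n$ into $d$ classes, according to a coordinate with the largest index. A function in the span of the first class has the form

$$\sum_{m\ge n/d}y_m(x_1)\,f_m(x_2,\dots,x_d).$$

The $f_m$ are mutually orthogonal, because they have different transverse energies. Now use $\rho\le C/(1+x_1^2)$, integrate first in the transverse variables, and apply (A.1). The other classes are treated in the same way. ∎

**Lemma A.2.** *Fix $j\in\{0,\pm1\}$, put $m=n+jp$, and let $n\to\infty$.*

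*(i) We have $a(m,0)\sim2^{-jp}b_n$, and any fixed ball contributes $o(b_n)$ to the integral defining $a(m,0)$.*

*(ii) We have $\min_{1\le k\le m/2}a(m-2k,k)/b_n\to\infty$.*

*Proof.* With $\nu=\ell+\frac d2-1$ and the Laguerre polynomials $L_k^\nu$,

$$a(\ell,k)=\frac{k!}{\Gamma(k+\nu+1)}\int_0^\infty(1+y)^s\,y^\nu e^{-2y}L_k^\nu(y)^2\,dy .$$

The weight $y^\nu e^{-2y}$ has mass $2^{-\nu-1}\Gamma(\nu+1)$. Under the normalized weight, $y/\nu\to\frac12$ together with all moments. This proves (i).

For fixed $k\ge1$, we have $\nu^{-k}L_k^\nu(\nu x)\to(1-x)^k/k!$ locally uniformly. Restricting the integral to $|y-\nu/2|\le\nu/4$ gives $a(m-2k,k)\ge c_kn^kb_n$ with $c_k>0$.

To treat large $k$ uniformly, we use the generating function of the Laguerre polynomials. It gives

$$\sum_{k,l}v^kw^l\int_0^\infty y^\nu e^{-2y}L_k^\nu L_l^\nu\,dy=\Gamma(\nu+1)(2-v-w)^{-\nu-1}.$$

Taking the coefficient of $v^kw^k$ and using $(1+y)^s\ge1$, we obtain

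$$a(m-2k,k)\ge2^{-m-d/2}\binom{m+\frac d2-1}{k}.$$

The binomial coefficient is nondecreasing in $k$ for $k\le m/2$. Fix an integer $k_0>s+1$. For all $k_0\le k\le m/2$, the right side is at least $c\,2^{-n}n^{k_0}\ge c\,nb_n$. Together with the estimate for the finitely many $k<k_0$, this proves (ii). ∎
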